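# Non-stationary Bandit Convex Optimization: The Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-stationary Bandit Convex Optimization, a learner sees one noisy loss value per round and competes with every comparator sequence that respects a non-stationarity budget. We ask whether the minimax regret is attainable in polynomial time whenever the budget is convex and easy to optimize over. We show that it is not, and we determine how much is lost.

If the minimax regret over $T$ rounds in dimension $d$ is $W$, a polynomial-time algorithm attains regret $\widetilde O(\sqrt{dWT})$ for Lipschitz losses and $\widetilde O((dW)^{2/3}T^{1/3})$ for smooth losses. For $W\gtrsim\sqrt T$, both rates are optimal in $d$, $W$ and $T$ among algorithms that access the budget through polynomially many calls to a convex optimization oracle. Under the planted clique conjecture, the barrier persists for explicitly given budgets, already for $d=1$. In particular, we construct non-stationarity measures, computed by semidefinite programs, whose minimax regret is at most $T^{1/2+\epsilon}$, while every polynomial-time learner suffers regret at least $T^{3/4-\epsilon}$. A polynomial gap remains for shift-invariant measures computed by linear programs. With gradient feedback, polynomial time costs at most a factor $2d$.

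## 1 Introduction

A system that is tuned while it runs reveals only the cost of its current setting, and its best setting may drift or follow seasonal cycles. Bandit Convex Optimization (BCO) models this situation. An adversary fixes convex losses $f_1,\dots,f_T$ on a domain $\Theta\subset\mathbb R^d$. In round $t$, the learner plays $z_t\in\Theta$ and observes
$$y_t=f_t(z_t)+\xi_t ,$$
where $\xi_t$ is noise. Its regret against a comparator sequence $u=(u_1,\dots,u_T)$ is
$$R(T,u)=\sum_{t=1}^T\mathbb E\,[f_t(z_t)-f_t(u_t)] .$$

Sublinear regret requires restricting $u$ to a class $\mathcal U$, usually by bounding a measure of non-stationarity. Liu, Baudry, Zimmert, Rebeschini and Akhavan [1] study the number of switches $S$, the path-length $P$, and the variation $\Delta$ of the losses. For general convex losses, their polynomial-time algorithm estimates gradients and has switching regret of order $S^{1/4}T^{3/4}$. Their second algorithm attains $\sqrt{ST}$ but is not efficient. They identify combining efficiency with minimax optimality in non-stationary environments as the central open challenge.

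We study this challenge when the measure is part of the input. The path-length, higher-order variations, and the total amplitude of seasonal components all define convex classes over which optimization is easy. It is natural to hope that this property suffices for efficient, minimax-optimal learning. We show that it does not, and that in this generality gradient estimation cannot be improved.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B^d$ for the unit ball, $\mathbf 1_B$ for the indicator vector of a set $B$, and $\operatorname{clip}$ for coordinatewise truncation to $[-1,1]$. The symbols $\lesssim$, $\gtrsim$ and $\widetilde O$ hide polylogarithmic factors in $T$. The letter $C$ denotes universal constants.

**Assumptions.** We take $T\ge2$, $\Theta=\mathbb B^d$, and independent standard Gaussian noise. We consider two loss classes, indexed by $p\in\{1,2\}$:

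- $\mathcal F_1$ contains the convex, 1-Lipschitz functions $\Theta\to[-1,1]$.
- $\mathcal F_2\subset\mathcal F_1$ contains those with 1-Lipschitz gradient.

The class $\mathcal U\subset(\frac12\mathbb B^d)^T$ is nonempty, convex and compact. (The margin from the boundary is needed only for $p=2$.) The minimax regret, with unlimited computation, is
$$R_p^\star(\mathcal U)=\inf_{\text{learners}}\ \sup_{f_1,\dots,f_T\in\mathcal F_p}\ \sup_{u\in\mathcal U}R(T,u).$$

### 1.1 Main contributions

Our main result is a tight computational-statistical gap. Among convex classes with minimax regret at most $W\gtrsim\sqrt T$, the best regret that an efficient learner can guarantee is, up to logarithms,
$$T\,\min\{1,\,dW/T\}^{p/(p+1)} .\tag{1}$$

We establish this in three steps.

1. A simple algorithm attains (1) on every convex class, using only linear optimization over that class (Theorem 1).
2. No algorithm improves on (1), even with $\frac12\exp(T^{1/3})$ calls to an oracle that minimizes arbitrary convex functions over the class (Theorem 2). This bound is unconditional and sharp in $d$, $W$ and $T$.
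3. Under the planted clique conjecture, the barrier holds for $d=1$ when the learner receives a complete description of the class (Theorem 3). For Lipschitz losses, the exponent in (1) is then optimal for every $W=T^\gamma$ with $\gamma\in[\frac12,1)$ (Corollary 1).

**Table 1.** Exponents for the explicit measures of Theorem 3, up to arbitrarily small constants.

| Losses | Measure computed by | Minimax regret | Polynomial-time regret |
|---|---|---|---|
| Lipschitz | a semidefinite program | $\le T^{1/2}$ | $T^{3/4}$ |
| Smooth, even strongly convex | a semidefinite program | $\le T^{5/8}$ | $T^{3/4}$ |
| Lipschitz | a linear program (shift-invariant measure) | $\le T^{5/8}$ | $T^{3/4}$ |

These results concern algorithms that take the measure as input. They do not imply hardness for the three fixed measures $S$, $\Delta$ and $P$. They show that an efficient optimal algorithm for a measure must use more than convexity and tractability.

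### 1.2 Related work

For *static regret*, one-point gradient estimates give $T^{3/4}$ for Lipschitz losses [2, 3] and $T^{2/3}$ for smooth losses [4]. Hu et al. [5] proved limits for methods that use only the bias and variance of such estimates. Other methods reach $\sqrt T$ in polynomial time [6], most recently with regret $\widetilde O(d^{3/2}\sqrt T)$ [7]. Static regret therefore has no computational gap in the exponent of $T$. Rajaraman and Han [8] show that the rate of [2] is statistically optimal when the horizon is short relative to the dimension. Our lower bounds hold in dimension one.

In *non-stationary BCO*, earlier work treats particular measures [1, 9, 10]. Higher-order variations have been studied with gradient feedback [11]. For general classes of sequences, random playout gives efficient full-information algorithms [12, 13], and it has been extended to bandits with finitely many arms [14, 15]. Our algorithm combines this technique with the estimate of [2]. Our main contribution is the proof that this combination is optimal.

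Among *computational lower bounds*, Hazan and Koren [16] show that optimization oracles do not suffice for efficient prediction with expert advice. The recent $T^{3/4}$ lower bounds for projection-free learning [17, 18] concern a constant number of oracle calls per round. Our oracle construction hides a long segment in a small body, a device known from lower bounds for diameter estimation [19]. Planted clique reductions for statistical estimation were developed in [20, 21, 22], and we use the Gaussianization step of [21, 22]. We also use the theta body [23] and the spectral bound on the theta function of a random graph [24]. We know of no earlier computational-statistical gap for BCO over tractable convex classes.

### 1.3 Two bounds on the minimax regret

Let $\zeta_1,\dots,\zeta_T$ be independent and uniform on the unit sphere. The *width* of $\mathcal U$ is
$$w(\mathcal U)=\mathbb E\max_{u\in\mathcal U}\sum_{t=1}^T\langle\zeta_t,u_t\rangle .$$

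**Proposition 1.**

(i) We have $w(\mathcal U)\le R_2^\star(\mathcal U)\le R_1^\star(\mathcal U)$. The first inequality also holds with full information.

(ii) Let $d=1$. If every $u\in\mathcal U$ is within $\ell_1$-distance $\rho$ of one of $N$ fixed sequences, then
$$R_1^\star(\mathcal U)\le\rho+C\log T\sqrt{T\log(2N)} .$$
This holds for any $\mathcal U\subset[-1,1]^T$.

Both parts follow from standard arguments, given in Appendix A.

## 2 Gradient estimation with random playout

Algorithm 1 completes the past gradient estimates with a random future, finds the best comparator for this completion, and averages over many futures.

> **Algorithm 1.** Input: $\mathcal U$, $T$, and $h\in(0,\frac12]$.
>
> For $t=1,\dots,T$:
> 1. For each $s>t$, draw $\omega_s=\frac{2d}{h}(1+|\xi'_s|)\zeta'_s$, where $\xi_s'$ is standard Gaussian and $\zeta_s'$ is uniform on the sphere.
> 2. Find $u\in\mathcal U$ that maximizes $-\sum_{s<t}\langle g_s,u_s\rangle+\sum_{s>t}\langle\omega_s,u_s\rangle$ to within $1/T$, and record $u_t$.
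> 3. Repeat steps 1–2 independently $T^2$ times. Let $x_t$ be the average of the recorded points.
> 4. Draw $\zeta_t$ uniformly on the sphere, play $z_t=x_t+h\zeta_t$, and set $g_t=(d/h)y_t\zeta_t$.

**Theorem 1.** Let $W>0$ satisfy $W\ge w(\mathcal U)$, which holds whenever $W\ge R_p^\star(\mathcal U)$. Set $M=1+\sqrt{2\log(2T)}$ and $h=\min\{\frac12,(dMW/T)^{1/(p+1)}\}$. For all losses in $\mathcal F_p$ and all $u\in\mathcal U$, Algorithm 1 satisfies
$$R(T,u)\le 6T\,(dMW/T)^{p/(p+1)}+2 .$$
With gradient feedback, a variant of the algorithm satisfies $R(T,u)\le 2d\,w(\mathcal U)+2$.

The proof is in Appendix B. For $p=1$, comparators that reach the boundary can be handled by running the algorithm on $(1-h)\mathcal U$, at an extra cost of $hT$.

By Proposition 1(i), the variant with gradient feedback is minimax-optimal up to a factor $2d$ and an additive constant. The gaps below are thus caused by bandit feedback.

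### 2.1 Lower bound for oracle-based algorithms

A *convex optimization oracle* for $\mathcal U$ receives any convex function $\phi:\mathbb R^{dT}\to\mathbb R$ and returns a minimizer of $\phi$ over $\mathcal U$. One call suffices for linear optimization, projection, membership or separation. In the next theorem, the learner accesses $\mathcal U$ only through this oracle, and its computation is otherwise unlimited.

**Theorem 2.** There are universal constants $c_0,C_0>0$ with the following property. Let $p\in\{1,2\}$, $d\ge1$, $T\ge27$, and $C_0\sqrt T\log^{3/2}T\le W\le T$. For every learner making at most $\frac12\exp(T^{1/3})$ oracle calls, there are a class with $R_p^\star(\mathcal U)\le W$, an oracle for it, losses in $\mathcal F_p$, and $u\in\mathcal U$ such that
$$R(T,u)\ge c_0\,T\min\{1,dW/T\}^{p/(p+1)} .$$
The comparator is the sequence of loss minimizers. For $p=2$, the losses are $\frac1{16}$-strongly convex.

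The proof is in Appendix C. For $W=\widetilde O(\sqrt T)$, the two lower bounds are $\sqrt d\,T^{3/4}$ and $d^{2/3}T^{2/3}$, the classical rates of gradient estimation.

## 3 Hardness for explicit measures

We now set $d=1$ and remove the oracle. A *polynomial-time learner* receives $\mathcal U$ as the projection of the feasible set of a rational semidefinite or linear program. It may randomize, it reads digits of the feedback as needed, and it runs in time polynomial in $T$ and the description length. We use the following standard conjecture; see [22].

**Conjecture (planted clique).** Let $k_n\le n^{1/2-\epsilon}$ for a fixed $\epsilon>0$. Every randomized polynomial-time test has advantage $o(1)$ in distinguishing $G(n,\frac12)$ from $G(n,\frac12)$ with a clique planted on $k_n$ uniformly random vertices.

**Construction of the measures.** Fix $\epsilon\in(0,\frac14)$ and let $T$ be a large power of two. Set
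$$L=\log T,\qquad k=\lceil T^{1/2-\epsilon}\rceil,\qquad\lambda=\lceil L\sqrt k\rceil ,$$
and let $h$ be the largest power of $\frac12$ with $h^p\le\sqrt{k/T}$.

Draw a graph from $G(T,\frac12)$ and plant a clique $K$ of size $k$. Let $A$ be its signed adjacency matrix, equal to $+1$ on edges and on the diagonal, and to $-1$ elsewhere. Let $H$ be the $T\times T$ Walsh–Hadamard matrix with independent random column signs, so that $H^\top H=TI$. We call $(A,K,H)$ an *instance*. Define
$$\mathcal Q^{\rm lp}=\{q\in[0,1]^T:\ \|q\|_1\le k,\ \|Aq-kq\|_\infty\le\lambda,\ \|Hq\|_\infty\le\lambda\},$$
$$\mathcal Q^{\rm sdp}=\{q\in\mathcal Q^{\rm lp}:\ \exists Z\succeq qq^\top\text{ with }Z_{ii}=q_i\text{ for all }i\text{, and }Z_{ij}=0\text{ if }A_{ij}=-1\}.$$
The vector $q$ lists the amplitudes of the oscillating patterns in the columns of $H$. We consider three cases:

- **(a)** $p=1$ and $\mathcal K=\frac h\lambda H(\mathcal Q^{\rm sdp}-\mathcal Q^{\rm sdp})$.
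- **(b)** $p=2$ and $\mathcal K=\frac h\lambda H(\mathcal Q^{\rm sdp}-\mathcal Q^{\rm sdp})$.
- **(c)** $p=1$ and $\mathcal K$ is the convex hull of all cyclic time shifts of $\frac h\lambda H(\mathcal Q^{\rm lp}-\mathcal Q^{\rm lp})$.

In each case, the measure and its comparator class are
$$V(u)=\min\{s\ge0:u\in\mathbb R\mathbf 1+s\mathcal K\},\qquad\mathcal U=\{u\in[-\tfrac12,\tfrac12]^T:V(u)\le1\}.$$

Like the path-length, $V$ is a seminorm that vanishes exactly on constant sequences. The class has a polynomial-size semidefinite description, computable from $(A,H)$ without knowing $K$. In case (c), $V$ is shift-invariant, and the usual extended formulation for a convex hull of polytopes makes this description a linear program.

**Theorem 3.** Assume the planted clique conjecture, and fix a polynomial-time learner. With probability $1-o(1)$ over the instance, the following hold.

1. We have $R_p^\star(\mathcal U)\le T^{1/2+2\epsilon}$ in case (a), and $R_p^\star(\mathcal U)\le T^{5/8+2\epsilon}$ in cases (b) and (c).
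2. There are losses in $\mathcal F_p$, depending only on the instance, whose minimizers form a sequence $u^*\in\mathcal U$ and on which the learner has $R(T,u^*)\ge T^{3/4-\epsilon}$. In case (b), they are $\frac1{16}$-strongly convex.
3. Algorithm 1 runs in polynomial time on $\mathcal U$ and has regret at most $T^{3/4+2\epsilon}$.

Only part 2 uses the conjecture. The geometric reason for the gap is that $\mathcal Q^{\rm sdp}$ is a thin neighborhood of a long segment. The semidefinite constraint makes $q$ small outside the clique, and the constraint on $Aq-kq$ makes it nearly constant inside. An unrestricted learner can find this segment and then solve a problem with two parameters. An efficient learner with small regret would also locate the segment. Its entire feedback, however, can be simulated from the neighborhood of one clique vertex, so it would solve planted clique.

Concatenating instances gives a range of exponents. Let $\gamma_1=\frac12$ and $\gamma_2=\frac58$.

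**Corollary 1.** Assume the planted clique conjecture. Let $\gamma\in[\gamma_p,1)$ and $\epsilon\in(0,\frac14)$. For every polynomial-time learner and infinitely many $T$, there is a class with a polynomial-size semidefinite description and $R_p^\star(\mathcal U)\lesssim T^{\gamma+2\epsilon}$, on which the learner's worst-case regret over $\mathcal F_p$ is
$$\gtrsim T^{\,1-\frac p{p+1}(1-\gamma)-\epsilon}.$$

This matches the exponent in Theorem 1. Both results are proved in Appendix D.

## 4 Conclusion

A convex and tractable non-stationarity measure allows efficient, nearly optimal learning with gradient feedback. With bandit feedback, the best general guarantee for Lipschitz losses is the geometric mean of the minimax regret and the horizon, times $\sqrt d$, and gradient estimation attains it.

Our explicit constructions do not recover the dependence on $d$ in Theorem 2, and for smooth losses they match Theorem 1 only when $\gamma\ge\frac58$. We also leave open the exact gap for shift-invariant measures, which Theorem 3 shows to be polynomial.

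## References

[1] X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, A. Akhavan. Non-stationary bandit convex optimization: A comprehensive study. arXiv:2506.02980, 2025.

[2] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.

[3] R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. NeurIPS, 2004.

[4] A. Saha, A. Tewari. Improved regret guarantees for online smooth convex optimization with bandit feedback. AISTATS, 2011.

[5] X. Hu, Prashanth L. A., A. György, C. Szepesvári. (Bandit) convex optimization with biased noisy gradient oracles. AISTATS, 2016.

[6] S. Bubeck, R. Eldan, Y. T. Lee. Kernel-based methods for bandit convex optimization. J. ACM, 2021.

[7] A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

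[8] N. Rajaraman, Y. Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

[9] O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. Operations Research, 2015.

[10] P. Zhao, G. Wang, L. Zhang, Z.-H. Zhou. Bandit convex optimization in non-stationary environments. JMLR, 2021.

[11] Y.-H. Wang, P. Zhao, Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.

[12] N. Cesa-Bianchi, O. Shamir. Efficient online learning via randomized rounding. NeurIPS, 2011.

[13] A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: From value to algorithms. NeurIPS, 2012.

[14] A. Rakhlin, K. Sridharan. BISTRO: An efficient relaxation-based method for contextual bandits. ICML, 2016.

[15] V. Syrgkanis, H. Luo, A. Krishnamurthy, R. Schapire. Improved regret bounds for oracle-based adversarial contextual bandits. NeurIPS, 2016.

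[16] E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.

[17] J. Weibel, P. Gaillard, W. Koolen, A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.

[18] M. Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.

[19] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. Mathematika, 2001.

[20] Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.

[21] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. Annals of Statistics, 2015.

[22] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.

[23] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

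[24] F. Juhász. The asymptotic behaviour of Lovász' $\vartheta$ function for random graphs. Combinatorica, 1982.

[25] T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. arXiv:2006.00475, 2020.

[26] S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.

[27] A. Akhavan, M. Pontil, A. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. NeurIPS, 2020.

[28] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proof of Proposition 1

**Part (i).** Take $f_t=-\langle\zeta_t,\cdot\rangle\in\mathcal F_2$. Since $z_t$ is independent of $\zeta_t$, the learner's loss has mean zero. The average of $\sup_uR(T,u)$ over the losses is therefore $w(\mathcal U)$. The second inequality holds because $\mathcal F_2\subset\mathcal F_1$.

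**Part (ii).** We follow the information-theoretic method of [25, 26].

Let $m=1/(4(T+1))$. Let $\mathcal G$ be the class of $T$-Lipschitz, $m$-strongly convex functions $[-1,1]\to[0,1]$. Theorem 3 of [25] states that, for every $\bar f\in\mathcal G$ and every finitely supported distribution $\mu$ on $\mathcal G$, some distribution $\pi$ on $[-1,1]$ satisfies
$$\int\bar f\,d\pi-\int\min f\,d\mu(f)\le\alpha+\Big(\beta\iint(\bar f-f)^2\,d\pi\,d\mu(f)\Big)^{1/2},\tag{2}$$
with $\alpha=1/T$ and $\beta=C\log T$.

The map $f\mapsto(f+1)/4+mx^2/2$ sends $\mathcal F_1$ into $\mathcal G$. Hence (2) holds on $\mathcal F_1$ with $\alpha=5/T$. Rounding $\pi$ to a grid of mesh $1/T$ preserves (2) with $\alpha=(6+2\sqrt\beta)/T$.

The learner plays on this grid. With $B=1+4\sqrt{\log T}$, it replaces $y_t$ by a random bit of mean $(1+\operatorname{clip}(y_t/B))/2$. Averaged over the noise, this mean is within $T^{-8}$ of $(1+f_t(z_t)/B)/2$. By coupling, we may assume equality at a cost of $O(1)$ in regret.

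Let $v^1,\dots,v^N$ be the covering sequences, clipped to $[-1,1]^T$. The learner now has finitely many deterministic strategies. By the minimax theorem, it suffices to bound the Bayesian regret against $v^J$ under any finitely supported prior on $(f_1,\dots,f_T,J)$.

Condition on the history before round $t$. Let $\bar f$ be the posterior mean of $f_t$. Let $\mu$ be the law of the posterior mean of $f_t$ when $J$ is also given. Sample $z_t$ from the distribution in (2). The conditional regret in round $t$ is at most the left side of (2).

By Pinsker's inequality, the double integral in (2) is at most $2B^2I_t$, where $I_t$ is the conditional information that round $t$ reveals about $J$. The chain rule gives $\sum_t\mathbb EI_t\le\log N$. By Cauchy–Schwarz, the Bayesian regret is at most
$$T\alpha+B\sqrt{2\beta T\log N}.$$
Passing from the cover to $\mathcal U$ costs at most $\rho$, since the losses are 1-Lipschitz. ∎

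## B Proof of Theorem 1

**Linearized regret.** For $0\le t\le T$, define
$$\Psi_t=\mathbb E_\omega\max_{u\in\mathcal U}\Big[-\sum_{s\le t}\langle g_s,u_s\rangle+\sum_{s>t}\langle\omega_s,u_s\rangle\Big].$$
Condition on the history before round $t$, and consider the convex function
$$\psi(a)=\mathbb E_\omega\max_{u\in\mathcal U}\Big[-\sum_{s<t}\langle g_s,u_s\rangle+\langle a,u_t\rangle+\sum_{s>t}\langle\omega_s,u_s\rangle\Big].$$
Then $\Psi_t=\psi(-g_t)$ and $\Psi_{t-1}=\mathbb E\psi(\omega_t)$.

Let $\bar x_t$ be the conditional mean of $x_t$, and set $D(a)=\psi(a)-\psi(0)-\langle a,\bar x_t\rangle$. The function $D$ is convex and $D(0)=0$. Substituting the output of step 2 into the maximum defining $\psi(a)$ shows that $D\ge-1/T$.

Put $\Gamma_t=(d/h)(1+|\xi_t|)$. The vector $-g_t$ lies on the segment between $\pm\Gamma_t\zeta_t$, so
$$D(-g_t)\le\max_\pm D(\pm\Gamma_t\zeta_t)\le D(\Gamma_t\zeta_t)+D(-\Gamma_t\zeta_t)+1/T .$$
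Convexity gives $2D(a)\le D(2a)$. The vector $2\Gamma_t\zeta_t$ is symmetric and has the law of $\omega_t$. Therefore $\mathbb ED(-g_t)\le\mathbb ED(\omega_t)+1/T$, that is,
$$\mathbb E[\Psi_t+\langle g_t,\bar x_t\rangle]\le\Psi_{t-1}+1/T .$$
Summing over $t$ and using $\Psi_T\ge-\sum_t\langle g_t,u_t\rangle$, we obtain
$$\mathbb E\sum_t\langle g_t,\bar x_t-u_t\rangle\le\Psi_0+1\qquad\text{for all }u\in\mathcal U.\tag{3}$$

The function $(a_s)_s\mapsto\mathbb E\max_u\sum_sa_s\langle\zeta'_s,u_s\rangle$ is convex and even in each coordinate, hence nondecreasing in each $|a_s|$. Since $\mathbb E\max_s(1+|\xi_s'|)\le M$, it follows that $\Psi_0\le2dMw(\mathcal U)/h$.

**Smoothing.** Let $\hat f_t(x)$ be the average of $f_t$ over $x+h\mathbb B^d$. By [2, Lemma 1], the mean of $g_t$ given the history and $x_t$ is $\nabla\hat f_t(x_t)$. This vector has norm at most one. Also, $\mathbb E\|x_t-\bar x_t\|\le1/T$, because $x_t$ averages $T^2$ conditionally independent points. By convexity and (3),
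$$\mathbb E\sum_t[\hat f_t(x_t)-\hat f_t(u_t)]\le\Psi_0+2 .$$

For $f_t\in\mathcal F_p$, we have $f_t\le\hat f_t\le f_t+h^p$ and $\mathbb Ef_t(z_t)\le\mathbb Ef_t(x_t)+h^p$. Hence
$$R(T,u)\le2Th^p+2dMW/h+2 .$$
This proves the bound when $h<\frac12$. When $h=\frac12$, the claimed bound exceeds $3T/2$ and holds trivially.

**Gradient feedback.** Play $z_t=x_t$, set $g_t=d\langle\nabla f_t(x_t),\zeta_t\rangle\zeta_t$ using the observed subgradient, and use $\omega_s=2d\zeta_s'$. The estimate is unbiased, and the argument above applies with $\Gamma_t=d$. There is no smoothing error, and $\Psi_0=2d\,w(\mathcal U)$. ∎

## C Proof of Theorem 2

### C.1 A family of hard losses

Both lower bounds use the following losses, which are similar to those in [1, 27]. Let $\eta$ be the odd function with
$$\eta'(s)=\min\{1,(3-|s|)_+/2\}.$$
Let $\varphi_2(s)=s^2/2$. Let $\varphi_1(s)=s^2/2$ for $|s|\le3$, and $\varphi_1(s)=3|s|-9/2$ otherwise. For $h\le\frac12$ and $c\in[-1,1]^d$, define
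$$f_c(x)=\frac{h^p}{8d}\sum_{i=1}^d\Big[\varphi_p\big(\sqrt d\,x_i/h\big)-c_i\,\eta\big(\sqrt d\,x_i/h\big)\Big]=:\bar f(x)+\langle b(x),c\rangle .\tag{4}$$
Here $\bar f$ and $b$ do not depend on $c$.

**Lemma 1.** The function $f_c$ belongs to $\mathcal F_p$, and it is $\frac1{16}$-strongly convex if $p=2$. For all $x$, we have $\|b(x)\|_\infty\le h^p/(4d)$ and
$$f_c(x)-f_c(hc/\sqrt d)\ge\frac{h^p}{16d}\,\big\|\operatorname{clip}(\sqrt d\,x/h)-c\big\|^2 .\tag{5}$$

*Proof.* The bound on $b$ follows from $|\eta|\le2$.

The function $F=\varphi_p-c_i\eta$ is continuously differentiable. Its second derivative lies in $[\frac12,\frac32]$ almost everywhere on $[-3,3]$ and equals $p-1$ outside. Thus $F$ is convex. On $[-1,1]$ we have $\eta(s)=s$, so $F(s)-F(c_i)=(s-c_i)^2/2$. Convexity then gives $F(s)\ge F(\operatorname{clip}s)$ for all $s$, which proves (5).

For $p=1$, the bound $|F'|\le4$ gives $\|\nabla f_c\|\le\frac12$. For $p=2$, the Hessian lies between $\frac1{16}I$ and $\frac3{16}I$ almost everywhere. The minimizer is in $\mathbb B^d$, so $\|\nabla f_c\|\le\frac38$ on $\mathbb B^d$. In both cases $f_c(0)=0$, and hence $|f_c|\le1$ on $\mathbb B^d$. ∎

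### C.2 The oracle lower bound

**The classes.** Set $B=\lfloor W/2\rfloor\ge\sqrt T$ and
$$h=\tfrac14\min\{1,dB/T\}^{1/(p+1)} .$$
Draw $c=(c_1,\dots,c_T)$ uniformly from $(\{\pm1\}^d)^T$. The loss in round $t$ is $f_{c_t}$, with minimizer $u_t^c=hc_t/\sqrt d$. Define
$$\mathcal U_0=\Big\{u:\sum_t\|u_t\|\le B,\ \max_t\|u_t\|\le\tfrac12\Big\},\qquad\mathcal U_c=\operatorname{conv}(\mathcal U_0\cup\{\pm u^c\}).$$

For each $u\in\mathcal U_c$, some $s\in[-1,1]$ satisfies $\sum_t\|u_t-su_t^c\|\le B$. Against arbitrary losses $f_t$, a learner that knows $c$ can apply Proposition 1(ii) to the functions $s\mapsto f_t(su_t^c)$, with a grid of $2T+1$ constant comparators. For $C_0$ large enough, this gives
$$R_p^\star(\mathcal U_c)\le B+C\sqrt T\log^{3/2}T\le W .$$

**The oracles.** Fix an oracle for $\mathcal U_0$. The oracle for $\mathcal U_c$ gives the same answer whenever that answer is valid.

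Let $\sigma(a)=\max_{u\in\mathcal U_0}\langle a,u\rangle$. If the first oracle answers $x$ to a query $\phi$, first-order optimality gives $a\in-\partial\phi(x)$ with $\langle a,x\rangle=\sigma(a)$. Fix one such $a$ for each $\phi$. Call the query *revealing* if $|\langle a,u^c\rangle|>\sigma(a)$.

If a query is not revealing, then $\langle a,u-x\rangle\le0$ for all $u\in\mathcal U_c$. In that case $x$ minimizes $\phi$ over $\mathcal U_c$, and the two oracles agree.

**A fixed query is rarely revealing.** Fix $a\ne0$. Let $I$ contain the $2B$ rounds with the largest values of $\|a_t\|$. Then
$$\sigma(a)=\tfrac12\sum_{t\in I}\|a_t\|,\qquad\|a_t\|\le\sigma(a)/B\quad\text{for }t\notin I.$$
Since $h\le\frac14$, the rounds in $I$ contribute at most $\sigma(a)/2$ to $|\langle a,u^c\rangle|$. Hoeffding's inequality for the other rounds gives
$$\mathbb P\big(|\langle a,u^c\rangle|>\sigma(a)\big)\le2e^{-\Gamma},\qquad\Gamma:=\frac{dB^2}{8h^2T}\ge\frac{2dB^2}{T}\Big(\frac T{dB}\Big)^{2/3}\ge2T^{1/3}.$$

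**Change of measure.** Consider two experiments, both using the oracle for $\mathcal U_0$. Under $\mathbb P_1$, the feedback is $f_{c_t}(z_t)+\xi_t$. Under $\mathbb P_0$, it is $\bar f(z_t)+\xi_t$. Let $E$ be the event that some query is revealing.

Under $\mathbb P_0$, the queries are independent of $c$. A union bound gives $\mathbb P_0(E)\le e^{-\Gamma/2}$.

Under $\mathbb P_1$, the action $z_t$ is independent of $c_t$. The chain rule and Lemma 1 give
$$\operatorname{KL}(\mathbb P_1\|\mathbb P_0)=\frac12\sum_t\mathbb E_1\|b(z_t)\|^2\le\frac{Th^{2p}}{32d}\le\frac\Gamma{1024},$$
where the last step uses $h^{p+1}\le dB/(16T)$. By data processing and $T\ge27$,
$$\mathbb P_1(E)\le\frac{\Gamma/1024+\log2}{\Gamma/2}\le\frac14 .$$

**The regret.** Let $X\in[0,1]$ be the fraction of pairs $(t,i)$ with $z_{t,i}c_{t,i}\le0$. Independence of $z_t$ and $c_t$ gives $\mathbb E_1X\ge\frac12$. The true experiment can be coupled to agree with $\mathbb P_1$ outside $E$, so it satisfies $\mathbb EX\ge\frac14$.

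By (5), the regret against $u^c$, averaged over $c$, is at least $Th^p/64$. Some $c$ attains this bound. ∎

## D Proofs for the explicit measures

### D.1 Proof of Theorem 3

Let $A^0$ be the signed adjacency matrix before planting. It agrees with $A$ outside $K\times K$. Call the instance *good* if
$$\|A\mathbf 1_K-k\mathbf 1_K\|_\infty\le\lambda,\qquad\|H\mathbf 1_K\|_\infty\le\lambda,\tag{6}$$
$$\|A^0_{B,B}\|\le L\sqrt{|B|}\qquad\text{for every nonempty }B\subset\{1,\dots,T\}.\tag{7}$$

Each coordinate in (6) is zero or a sum of $k$ independent signs. By Hoeffding's inequality, (6) fails with probability at most $4Te^{-L^2/2}$.

For a fixed set $B$, we have $\mathbb P(\|A^0_{B,B}\|>C(\sqrt{|B|}+s))\le4e^{-s^2}$ [28, Section 4.4]. Take $s=L\sqrt{|B|}/(2C)$ and sum over the at most $T^{|B|}$ sets of each size. Altogether, the instance is good with probability $1-e^{-\Omega(L^2)}$.

Define
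$$c=H\mathbf 1_K/\lambda,\qquad u^*=hc .$$
On a good instance, $c\in[-1,1]^T$. Both $0$ and $\mathbf 1_K$ lie in $\mathcal Q^{\rm sdp}$, the latter with $Z=\mathbf 1_K\mathbf 1_K^\top$. Hence $u^*\in\mathcal U$ in all three cases.

We use two lemmas, proved in Section D.2.

**Lemma 2.** On a good instance, the Euclidean distance from $q$ to the segment $[0,1]\mathbf 1_K$ is $\lesssim T^\epsilon$ for every $q\in\mathcal Q^{\rm sdp}$. It is $\lesssim T^\epsilon k^{1/4}$ for every $q\in\mathcal Q^{\rm lp}$.

**Lemma 3.** Suppose we are given $T$ bits that equal one on $K$ and are independent and uniform elsewhere. Without knowing $K$, we can generate in polynomial time a vector whose law is within total variation distance $o(1)$ of $\mathcal N(\mathbf 1_K/L,I)$.

**Part 1: minimax regret.** Every $u\in\mathcal U$ has the form $m\mathbf 1+v$ with $v\in\mathcal K$. Since $\|v\|_\infty\le2h\le\frac12$, we have $|m|\le1$. Moreover, for any vector $r$,
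$$\Big\|\frac h\lambda Hr\Big\|_1\le\frac{hT}\lambda\|r\|,\qquad\frac{hT}\lambda\le\begin{cases}T^{1/2}&\text{if }p=1,\\ T^{5/8+\epsilon/4}&\text{if }p=2.\end{cases}\tag{8}$$

In cases (a) and (b), Lemma 2 and (8) show that $u$ is within $\ell_1$-distance $\lesssim T^\epsilon hT/\lambda$ of $m\mathbf 1+su^*$ for some $|s|\le1$. Discretize $m$ and $s$ with mesh $1/T$. Proposition 1(ii), with $N=O(T^2)$, gives the claimed bounds.

In case (c), the same argument puts $v$ within $\ell_1$-distance $\lesssim T^{5/8+\epsilon}$ of the convex hull of the $2T$ signed shifts of $u^*$. Each of these has norm at most $h\sqrt T$.

We cover this hull by Maurey's sampling argument. Represent a point of the hull as the mean of a random signed shift, and average $J=\lceil T^{1/4}\rceil$ independent copies. The expected squared error is at most $h^2T/J$. Since $h\le T^{-1/4}$, some such average has $\ell_1$-error at most $hT/\sqrt J\le T^{5/8}$.

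There are at most $(2T)^J$ averages. After discretizing $m$, Proposition 1(ii) gives $R_1^\star(\mathcal U)\lesssim T^{5/8+\epsilon}$.

**Part 2: hardness.** Use the losses $f_{c_t}$ from (4), with $d=1$. Their minimizers form $u^*$. From the learner's actions, compute
$$\hat c=\operatorname{clip}(z/h),\qquad\hat q=\lambda H^\top\hat c/T,\qquad\hat K=\{i:\hat q_i>\tfrac12\}.$$
On a good instance, (5) and $H^\top H=TI$ give
$$R(T,u^*)\ge\frac{h^p}{16}\,\mathbb E\|\hat c-c\|^2=\frac{h^pT}{16\lambda^2}\,\mathbb E\|\hat q-\mathbf 1_K\|^2\ge\frac{h^pT}{64\lambda^2}\,\mathbb E|\hat K\triangle K| .$$
We have $h^pTk/\lambda^2\gtrsim\sqrt{kT}\ge T^{3/4-\epsilon/2}$. Thus, if $R(T,u^*)<T^{3/4-\epsilon}$, Markov's inequality gives $|\hat K\triangle K|\le k/10$ with probability $1-o(1)$.

On this event, $\hat K$ contains at least $0.9k$ clique vertices and at most $0.1k$ others. Since $0.81-0.2-0.01>\frac12$, it follows that
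$$|\hat K|\le2k\qquad\text{and}\qquad\mathbf 1_{\hat K}^\top A\mathbf 1_{\hat K}\ge k^2/2 .\tag{9}$$

Suppose part 2 fails. Then, for some $\alpha>0$ and infinitely many $T$, with probability at least $\alpha$ the instance is good and $R(T,u^*)<T^{3/4-\epsilon}$. We construct a test for a planted clique of size $k+1$ in a graph with $T+1$ vertices.

For each vertex $o$, the test does the following.

1. Delete $o$, and let $A$ be the signed adjacency matrix of the remaining graph. Draw $H$, and give the description of $\mathcal U$ to the learner.
2. Apply Lemma 3 to the indicators of the edges at $o$, obtaining a vector $X$. Set $X'=HX/\sqrt T$ and $\beta=\lambda/(L\sqrt T)$.
3. Answer the action $z_t$ with
$$y_t=\bar f(z_t)+\frac{b(z_t)}\beta X'_t+\sqrt{1-\frac{b(z_t)^2}{\beta^2}}\ \xi_t',\tag{10}$$
where $\xi'_t$ is a fresh standard Gaussian. This is well defined because $|b|\le h^p\le\sqrt{k/T}\le\beta$.
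4. Compute $\hat K$ and check (9).

The test accepts if (9) holds for some $o$. It runs in polynomial time.

*If no clique is planted*, then (7) holds for all $T+1$ vertex-deleted graphs with probability $1-o(1)$. Every set $B$ of size at most $2k$ then satisfies $\mathbf 1_B^\top A\mathbf 1_B\le L(2k)^{3/2}<k^2/2$. The test rejects.

*If a clique is planted*, consider the iteration for a uniformly random clique vertex $o$. Let $K$ be the rest of the clique. Then $(A,K,H)$ has the law of an instance. Given this instance, the edges at $o$ have the law required by Lemma 3.

Up to total variation $o(1)$, we may therefore assume that $X\sim\mathcal N(\mathbf 1_K/L,I)$ given the instance. Since $H/\sqrt T$ is orthogonal, $X'=\beta c+g$ for a standard Gaussian vector $g$ independent of the instance.

The action $z_t$ depends on $g$ only through $g_1,\dots,g_{t-1}$. Given the instance, the learner's history and $z_t$, the answer (10) is thus Gaussian with variance one and mean
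$$\bar f(z_t)+b(z_t)c_t=f_{c_t}(z_t).$$
This is the correct bandit feedback. The test accepts with probability at least $\alpha-o(1)$, contradicting the conjecture.

Finite precision does not affect this reduction. The learner reads polynomially many digits, and each $y_t$ has bounded conditional density. Sampling and computing with sufficiently large polynomial precision therefore changes the law of the digits read by $o(1)$.

**Part 3: the efficient upper bound.** Both sets $\mathcal Q^{\rm lp}$ and $\mathcal Q^{\rm sdp}$ contain $[0,1/T]^T$; for the latter, take $Z=\operatorname{diag}(q)$. Hence $\mathcal K$ and $\mathcal U$ contain balls of inverse-polynomial radius around zero.

Approximate linear optimization over the theta body takes polynomial time. This property is preserved by the intersections, invertible linear maps, sums and convex hulls of well-bounded bodies used here [23, Chapters 4 and 9]. Slightly shrinking an approximate solution makes it feasible. Thus Algorithm 1 runs in polynomial time.

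In cases (a) and (c), we have $hk/\lambda\le1$. It follows that $\frac12\mathcal K$ lies in the convex hull of the at most $2T^2$ signed shifts of the columns of $H$. Therefore
$$w(\mathcal U)\le\sqrt T+2\sqrt{2T\log(2T^2)},$$
and Theorem 1 gives regret $\widetilde O(T^{3/4})$.

In case (b), apply Theorem 1 with $W=T^{5/8+2\epsilon}$. It gives regret $\widetilde O(T^{3/4+4\epsilon/3})$. ∎

### D.2 Proofs of the supporting lemmas

*Proof of Lemma 2.* Let $r$ be the vector that equals $q$ outside $K$ and zero on $K$.

**Outside the clique, semidefinite case.** Let $B$ be disjoint from $K$, and write $q(B)=\sum_{i\in B}q_i$. The matrix $Z$ is positive semidefinite and vanishes wherever $A_{ij}=-1$. Hence
$$q(B)^2\le\mathbf 1_B^\top Z\mathbf 1_B=\langle A_{B,B},Z_{B,B}\rangle\le\|A^0_{B,B}\|\operatorname{tr}Z_{B,B}\le L\sqrt{|B|}\,q(B).$$
Taking $B$ to index the $j$ largest entries of $r$ shows that the $j$-th largest is at most $L/\sqrt j$. Therefore $\|r\|^2\le L^2(1+L)$.

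**Outside the clique, linear case.** Multiply the inequalities $kq_i\le(Aq)_i+\lambda$ by $r_i$ and sum. This gives
$$k\|r\|^2\le r^\top A^0q+\lambda k .$$
Both $r$ and $q$ are convex combinations of indicators of sets of size at most $k$. For two such sets $B$ and $B'$, applying (7) to their union gives $\mathbf 1_B^\top A^0\mathbf 1_{B'}\le kL\sqrt{2k}$. Therefore $\|r\|^2\le4L\sqrt k$.

**Inside the clique.** Let $s=q(K)/k\in[0,1]$. For $i\in K$, we have $(Aq)_i=ks+(A^0r)_i$. The constraint on $Aq-kq$ implies
$$k|q_i-s|\le\lambda+|(A^0r)_i| .$$
By (7), $\|A^0\|\le L\sqrt T$. Consequently,
$$\|q-s\mathbf 1_K\|\le\|r\|+\frac\lambda{\sqrt k}+\frac{L\sqrt T}k\|r\|\lesssim1+T^\epsilon\|r\| .$$
Substituting the two bounds on $\|r\|$ completes the proof. ∎

*Proof of Lemma 3.* We use the rejection step of [21, 22]. Let $P$ and $Q$ be the densities of $\mathcal N(1/L,1)$ and $\mathcal N(0,1)$. Set $\kappa=\int(P-2Q)_+$. The inequality $P(x)>2Q(x)$ requires $x>L\log2$, so $\kappa\le e^{-L^2/8}$ for large $T$.

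Process the bits independently. For a bit equal to one, sample from $P$. For a bit equal to zero, sample from $(2Q-P)_+/(1+\kappa)$. To do so, propose from $Q$ and accept with probability $(1-P/(2Q))_+$. Each attempt succeeds with probability at least $\frac12$, so $T$ attempts suffice except with probability $2^{-T}$.

Coordinates in $K$ have law $P$. Apart from this truncation error, every other coordinate has density
$$\frac P2+\frac{(2Q-P)_+}{2(1+\kappa)}\ge\frac Q{1+\kappa},$$
which is within total variation distance $\kappa$ of $Q$. The total error is at most $T(\kappa+2^{-T})=o(1)$. ∎

### D.3 Proof of Corollary 1

Set $\nu=(1-\gamma)/(1-\gamma_p)\in(0,1]$. For each large power of two $n$, let $T$ be the smallest power of two with $T\ge n^{1/\nu}$. Split the horizon into $T/n$ blocks of length $n$. Draw an independent instance for each block, using case (a) if $p=1$ and case (b) if $p=2$. Let $\mathcal U$ be the product of the resulting classes.

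All instances are good except with probability $e^{-\Omega(\log^2n)}$. The losses are polynomially bounded even on this exceptional event, so it changes expectations by $o(1)$. When all instances are good, restarting in each block gives
$$R_p^\star(\mathcal U)\le(T/n)\,n^{\gamma_p+2\epsilon}\lesssim T^{\gamma+2\epsilon}.$$

A polynomial-time learner for the product yields one for a single instance. It places the given class in a uniformly random block, generates the other instances with their losses, and simulates the preceding blocks. Averaged over instances, its regret is $n/T$ times that of the original learner.

By Theorem 3, some collection of good instances therefore forces the original learner to have regret at least
$$\tfrac12(T/n)\,n^{3/4-\epsilon}\gtrsim T^{1-\nu/4-\epsilon}.$$
Finally, $\frac p{p+1}(1-\gamma_p)=\frac14$ for both values of $p$. Hence $\nu/4=\frac p{p+1}(1-\gamma)$, as required. ∎
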